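# Sharp Coverage Thresholds for the Cheap Bootstrap in Bagging, With and Without Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagging averages a base learner over $D$ random subsamples of size $k$ drawn from $n$ observations. RoyChowdhury and Lam recently showed that a fixed number of bootstrap recomputations gives a valid confidence interval for the bagged target. They require a bounded learner of sensitivity $O(1/k)$, a subsample size below $n^{1/4}$, and somewhat more than $n/k$ bags. We determine how far this guarantee extends. Under their kernel and non-degeneracy assumptions, the same interval is valid for $k=o(n^{2/3})$ and any $D\to\infty$, and the exponent $2/3$ is optimal. The stability assumption can also be weakened or removed: for sensitivity $O(k^{-\gamma})$ the optimal exponent is $2/(5-2\gamma)$, which is $2/5$ for learners that are merely bounded. Beyond these thresholds we give a sharp lower bound on the coverage, in closed form for one resample. In particular, the nominal 95% interval with one resample has asymptotic coverage at least 93.96% for every bounded learner whose standard error dominates $k/n+1/D$. Widening it by 21% restores the nominal level. The proofs rest on a linearization of the bootstrapped ensemble that holds however the learner treats duplicated observations.

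## 1 Introduction

Bagging [6] reduces the variability of a learning procedure by averaging it over many subsamples. Bootstrapping the result is expensive, because every resample needs a new ensemble. The cheap bootstrap [12] lowers this cost by forming a Student interval from a fixed number $B$ of resamples. RoyChowdhury and Lam [18, Theorem 1] proved that this interval covers the bagged target.

Their theorem has three restrictions. The subsample size must grow more slowly than $n^{1/4}$. The number of bags must make the Monte Carlo error negligible. Finally, replacing one observation may move the learner by only $O(1/k)$. The last condition excludes nearest neighbors and deep trees, although unstable learners are the usual reason for bagging.

We analyze the same algorithm without these restrictions. The main difficulty is that a bag drawn from a bootstrap resample contains about $k^2/(2n)$ duplicates, while an original bag contains none. The two ensembles can therefore have different means and different influence functions, so the bootstrap can be inconsistent. We find their joint Gaussian approximation regardless, and read off the coverage from it.

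This gives two kinds of results. First, we find the exact range of subsample sizes on which the nominal level is guaranteed, for every sensitivity exponent $\gamma\in[0,1]$ (Theorems 1 and 3). Second, we bound the coverage outside this range by an optimal constant that does not depend on the learner (Theorem 2 and Proposition 1). For $B=1$ and $\alpha\le0.15$, it suffices to replace the Student critical value

$$\frac{1+\cos\pi\alpha}{\sin\pi\alpha}\qquad\text{by}\qquad\frac{\sqrt2+\cos\pi\alpha}{\sin\pi\alpha},$$

and no smaller value suffices.

Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 explains the approach, Section 5 states the results, and Section 6 applies them. Section 7 gives numerical values and a discussion. All proofs are in the Appendix.

## 2 Problem Setup

Let $\xi_1,\dots,\xi_n$ be i.i.d. with law $\mathcal P$ on $\Xi$. The base learner is a measurable symmetric kernel $H_k:\Xi^k\to\mathbb R$, and the target is

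$$W_k=\mathbb E H_k(\xi_1,\dots,\xi_k).$$

The kernel may also use a random seed, drawn afresh for every bag. Symmetry then means that the law of the output does not depend on the order of the inputs.

### 2.1 Bagging Procedure

Write $[n]=\{1,\dots,n\}$, and $\xi_j=(\xi_{j_1},\dots,\xi_{j_k})$ for a tuple $j\in[n]^k$. Let $I$ be a uniformly random $k$-tuple of distinct indices. With independent copies $I^{(1)},\dots,I^{(D)}$, the bagged estimator is

$$U=U_{n,k,D}=\frac1D\sum_{d=1}^DH_k(\xi_{I^{(d)}}).$$

### 2.2 Confidence Intervals and Validity Notion

For $b=1,\dots,B$, draw $n$ observations with replacement from the data. Let $U^{*b}$ be the bagged estimator on this resample, computed with $D$ new bags. Put

$$S^2=\frac1B\sum_{b=1}^B(U^{*b}-U)^2,\qquad \mathcal I(t,\eta)=[\,U\pm(tS+\eta)\,],\qquad\mathcal I(t)=\mathcal I(t,0).$$

Let $t_\alpha$ be the $1-\alpha/2$ quantile of Student's law with $B$ degrees of freedom. Then $\mathcal I(t_\alpha)$ is the output of Algorithm 1 in [18]. We call an interval *valid* if the lower limit of its coverage of $W_k$ is at least $1-\alpha$, and *exact* if the coverage tends to $1-\alpha$. Probabilities include all sources of randomness.

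**Notation.** Throughout, $B\ge1$ and $\alpha\in(0,1)$ are fixed, while $k=k_n<n$ and $D=D_n$. The letters $c,C$ denote positive constants independent of $n$, and $\|\cdot\|$ is the $L^2$ or Euclidean norm. We set

$$p=\frac kn,\qquad h=\frac kn+\frac1D,\qquad\lambda=\frac{k(k-1)}{2n}.$$

Let $H=H_k(\xi_I)$ and $g(x)=\mathbb EH_k(x,\xi_2,\dots,\xi_k)-W_k$. Define

$$\sigma^2=\operatorname{Var}H,\qquad\zeta=\|g\|^2,\qquad s^2=\frac{k^2\zeta}n+\frac{\sigma^2}D.$$

Thus $s$ is the usual first-order standard error of $U$. As in [18], the kernel is *non-degenerate* if $\liminf k^2\zeta>0$.

## 3 Existing Approaches and Challenges

Table 1 compares our guarantees with that of [18], the closest earlier result.

| Result | Bounded kernel with | Subsample size | Bagging size | Asymptotic coverage |
|---|---|---|---|---|
| [18, Theorem 1] | sensitivity $O(1/k)$ | $k^{4+4\epsilon}=o(n)$ | $D\gg n/k^{1-2\epsilon}$ | exact |
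| Theorem 1(iii) | sensitivity $O(1/k)$ | $o(n^{1/2})$, sharp | $D\gg n/k$ | exact |
| Theorem 1(ii) | sensitivity $O(1/k)$ | $o(n^{2/3})$, sharp | $D\to\infty$ | valid |
| Theorem 1(ii) | no stability | $o(n^{2/5})$, sharp | $D\gg k$ | valid |
| Theorem 2 | sensitivity $O(1/k)$ | $o(n)$ | $D\to\infty$ | sharp lower bound |
| Theorem 2 | no stability | $k/n=o(s)$ | $1/D=o(s)$ | sharp lower bound |

*Table 1: Guarantees for the cheap bootstrap bagging interval. All rows except the last assume non-degeneracy.*

### 3.1 Normality Interval with Estimated Variance

Central limit theorems for subsampled ensembles appear in [15, 17, 20], and for bagged stochastic programs in [13]. In particular, Peng, Coleman and Mentch [17] prove normality at scale $s$ under moment conditions when $\sigma^2/(n\zeta)\to0$. Juergens [11] proves consistency of the jackknife for $k=o(n)$ when the linear term dominates and the Monte Carlo error is negligible. These results allow large $k$, but they evaluate the kernel only at distinct sample points. They do not describe $U^{*b}$.

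### 3.2 Bootstrap Inference

Bickel and Freedman [3] showed that the diagonal of a kernel matters when a U-statistic is bootstrapped. Austern and Syrgkanis [1] study the bootstrap beyond asymptotic normality under stability conditions, and construct intervals with coverage guarantees. Barthel and Jentsch [2] prove bootstrap consistency for kernels of growing order, assuming convergence of the empirical Hoeffding projections and a tail condition. The proof in [18] also goes through bootstrap consistency. In much of the range considered here, consistency can fail.

Duplicates can be avoided by changing the resampling scheme, as in half-sampling [14] and cheap subsampling [16]. We return to this briefly in Section 5.3.

## 4 Our Approach: A Separate Influence Function for Bootstrap Bags

A bag inside a bootstrap resample is distributed as $\xi_J$, where $J$ is uniform on $[n]^k$. Put $\tilde H=H_k(\xi_J)$ and define

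$$\mu=\mathbb E\tilde H-W_k,\qquad\tilde g(x)=p^{-1}\big(\mathbb E[\tilde H\mid\xi_1=x]-\mathbb E\tilde H\big),$$

$$\tilde\sigma^2=\operatorname{Var}\tilde H,\qquad\tilde\zeta=\|\tilde g\|^2,\qquad\tilde s^2=\frac{k^2\tilde\zeta}n+\frac{\tilde\sigma^2}D.$$

These quantities are deterministic. The formula for $\tilde g$, applied to $H$, returns $g$.

Let $(G,\tilde G)$ be centered Gaussian with $k^2/n$ times the covariance matrix of $(g(\xi_1),\tilde g(\xi_1))$. Let $Z_0,\dots,Z_B$ be independent standard normals, independent of this pair. We will approximate $(U-W_k,U^{*1}-W_k,\dots,U^{*B}-W_k)$ by

$$X_0=G+\sigma D^{-1/2}Z_0,\qquad X_b=\mu+\tilde G+\tilde sZ_b\quad(1\le b\le B).\tag{1}$$

In this model, $X_b-X_0$ is the sum of $\tilde sZ_b$ and a shift common to all $b$. The shift can only enlarge $S$ in distribution. So neither the bias $\mu$ nor the Monte Carlo noise harms validity, as long as $\tilde s\ge s$. Undercoverage requires duplicates to reduce the variance.

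The least favorable cases turn out to be $\tilde g=ag$ and $\mu=ys$, with negligible Monte Carlo noise. This leads to the functions

$$R_B(t;a,y)=\mathbb P\Big(\frac{t^2}B\sum_{b=1}^B\{y+aZ_b-(1-a)Z_0\}^2<Z_0^2\Big),\qquad\beta_B(t)=\sup_{a,y\in\mathbb R}R_B(t;a,y).\tag{2}$$

By Fatou's lemma, the supremum may be restricted to $a\neq0$.

## 5 Main Theory

### 5.1 Inference at the Nominal Level

**Assumption 1 (Boundedness).** There is a constant $K_0$ such that, almost surely, $|H_k(\xi_j)|\le K_0$ for all $j\in[n]^k$.

**Assumption 2 (Sensitivity of order $\gamma\in[0,1]$).** There is a constant $K_1$ such that, almost surely,

$$|H_k(\xi_j)-H_k(\xi_{j'})|\le\delta:=K_1k^{-\gamma}$$

whenever $j,j'\in[n]^k$ differ in one position. Both evaluations use the same seed. If $\gamma>1/2$, the kernel has no seed.

For $\gamma=1$ these are Assumptions 1 and 2 of [18]. For $\gamma=0$, Assumption 2 follows from Assumption 1 and is no restriction. Put

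$$M=\min\{1,k^{1/2-\gamma}\}.$$

Lemma 3 below shows that $\sigma\le CM$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $k=o(n^{2/(5-2\gamma)})$.*

*(i) If $\liminf kD/n>0$, then $\mathcal I(t_\alpha,\eta_n)$ is valid for $\eta_n=(k^{5/2-\gamma}/n)^{1/4}n^{-1/2}=o(n^{-1/2})$.*

*(ii) If the kernel is non-degenerate and $D/(kM^2)\to\infty$, then $\mathcal I(t_\alpha)$ is valid.*

*(iii) If the kernel is non-degenerate, $k=o(n^{1/(4-2\gamma)})$ and $D/(n\sigma^2)\to\infty$, then $\mathcal I(t_\alpha)$ is exact.*

For $\gamma=1$, the conditions on $D$ in (ii) and (iii) are $D\to\infty$ and $kD/n\to\infty$. Hence (i) and (iii) contain the two assertions of [18, Theorem 1]. Taking $\gamma=0$ in (i) shows that the first of those assertions needs no stability at all.

### 5.2 Inference Beyond the Threshold

The next theorem allows much larger subsamples.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $t>1$.*

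*(i) If $Mh=o(s)$, then $\liminf\mathbb P(W_k\in\mathcal I(t))\ge1-\beta_B(t)$.*

*(ii) With no condition on $k$, $D$ or $s$, the same bound holds for $\mathcal I(t,\eta_n)$ whenever $\eta_n/(Mh)\to\infty$.*

For an arbitrary bounded learner, the condition in (i) is $k/n+1/D=o(s)$. For a non-degenerate kernel we have $s^2\ge ch/k$. So when $\gamma=1$, the condition holds for every $k=o(n)$ and $D\to\infty$.

**Proposition 1.** *For $t\ge4$,*

$$\beta_1(t)=\frac1\pi\operatorname{arccot}\big(\sqrt{2t^2-2}-t\big).$$

*For $\alpha\le0.15$, the smallest $t$ with $\beta_1(t)\le\alpha$ is $t^\star_\alpha=(\sqrt2+\cos\pi\alpha)/\sin\pi\alpha$.*

Keeping only one summand in (2) gives $\beta_B(t)\le\beta_1(t/\sqrt B)$. Thus a finite critical value restores validity for every $B$.

The thresholds in Theorem 1 and the constant in Theorem 2 cannot be improved.

**Theorem 3.** *Fix $\gamma\in[0,1]$ and sequences with $k=o(n)$ and $D/(nM^2)\to\infty$. Let $\mathcal P$ be uniform on $[-1,1]$ and let $y\in\mathbb R$. Suppose that either*

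*(i) $k$ is not $o(n^{2/(5-2\gamma)})$ and $a\ne0$, or*

*(ii) $k$ is not $o(n^{1/(4-2\gamma)})$ and $a=1$.*

*Then there are non-degenerate kernels satisfying Assumptions 1 and 2, and a subsequence along which*

$$\mathbb P\big(W_k\notin\mathcal I(t,\eta_n)\big)\to R_B(t;a,y)$$

*for every $t>0$ and $\eta_n=o(n^{-1/2})$. Moreover, $R_B(t_\alpha;a,0)>\alpha$ for all $a<1$ close enough to $1$, and $R_B(t_\alpha;1,y)<\alpha$ for $y\neq0$.*

Case (i) rules out validity past the first threshold, and case (ii) rules out exactness past the second.

For the non-degenerate kernels of [18], the picture is as follows. Let $k=o(n)$, $kD/n\to\infty$ and $t_\alpha>1$. The worst asymptotic coverage is at least $1-\alpha$ if $k=o(n^{2/3})$. Otherwise it equals $1-\beta_B(t_\alpha)$, which is strictly smaller. The constant in Theorem 2(i) is also optimal for $\gamma=0$, as one sees by taking $k=\lceil n^{2/5}\rceil$ and $D=n^2$.

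### 5.3 Development Roadmap of the Coverage Results

All three theorems follow from one approximation, which uses neither boundedness nor stability. Let $\kappa$ and $\tilde\kappa$ be the fourth central moments of $H$ and $\tilde H$, and put $r^2=s^2+\tilde s^2$.

**Assumption 3 (Moments).** The fourth moments are finite, $r>0$, $h\to0$, and

$$p^2(\sigma^2+\tilde\sigma^2)=o(r^2),\qquad np^4\,\mathbb E[g^4+\tilde g^4]+hD^{-2}(\kappa+\tilde\kappa)=o(r^4).$$

**Theorem 4.** *Suppose Assumption 3 holds. Let $t>0$ and $\eta_n=o(r)$. If $t=1$, assume also that $s=O(\tilde s)$. Then, with $X_0,\dots,X_B$ as in (1),*

$$\mathbb P\big(W_k\in\mathcal I(t,\eta_n)\big)-\mathbb P\Big(X_0^2\le\frac{t^2}B\sum_{b=1}^B(X_b-X_0)^2\Big)\to0.$$

**Corollary 1.** *Suppose Assumption 3 holds.*

*(a) For $t>1$, $\liminf\mathbb P(W_k\in\mathcal I(t))\ge1-\beta_B(t)$.*

*(b) If $\tilde s\ge(1-o(1))s$, then $\mathcal I(t_\alpha)$ is valid.*

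*(c) If $\tilde s/s\to1$ and $\mu^2+k^2\|\tilde g-g\|^2/n+\sigma^2/D=o(s^2)$, then $\mathcal I(t_\alpha)$ is exact.*

The key step is Lemma 2, which linearizes the complete bootstrap ensemble with mean squared error $O(p^2\tilde\sigma^2)$ for any square-integrable kernel. Lemma 3 verifies Assumption 3. Lemma 4 shows that duplicates move $kg$ by $O(\delta k^{5/2}/n)$ and the mean by $O(\delta k^2/n)$. These two rates give the two thresholds.

The same proof confirms that, once duplicates and Monte Carlo noise are handled by the resampling scheme, neither threshold remains. We record this for classical half-sampling [14]. Independently for each $b$, draw two disjoint uniformly random subsets of size $\lfloor n/2\rfloor$. Let $U_b^+$ and $U_b^-$ be the bagged estimators on them, with $\lfloor D/2\rfloor$ bags each.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold and $Mh=o(s)$. Then the interval $U\pm t_\alpha\{\sum_b(U_b^+-U_b^-)^2/(4B)\}^{1/2}$ is exact.*

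## 6 Applications

Let $\xi=(X,Y)$ with $|Y|\le K_0$, and fix a prediction point $x_0$.

### 6.1 Random Forests

The forest result in [18] requires leaves that hold a fixed fraction of the subsample and that change by at most one point when one observation is replaced. Neither condition is needed below.

**Corollary 2.** *Let $H_k$ be the prediction at $x_0$ of any symmetric, possibly randomized, tree with values in $[-K_0,K_0]$. Suppose that either*

*(a) $\liminf\sigma^2>0$, $D\to\infty$ and $D=o(n^2/k^2)$, or*

*(b) $n\zeta\to\infty$ and $D\sigma^2\to\infty$.*

*Then $\liminf\mathbb P(W_k\in\mathcal I(t))\ge1-\beta_B(t)$ for all $t>1$. For $B=1$ and $\alpha\le0.15$, the interval $\mathcal I(t^\star_\alpha)$ is valid.*

Case (a) permits greedy splits and needs no lower bound on $\zeta$. For a classification tree with output in $\{0,1\}$, its variance condition says only that $W_k$ stays away from $0$ and $1$.

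### 6.2 Bagged Nearest Neighbors

For a specific learner, Corollary 1 can give the nominal level far beyond the worst-case threshold. The following learner is as unstable as a bounded learner can be. Resampling inference for complete nearest neighbor ensembles is studied in [7].

**Proposition 3.** *Let $H_k$ be the response of the observation nearest to $x_0$, averaging over ties. Suppose $\|X-x_0\|$ has a continuous law and $\operatorname{Var}(Y\mid X)\ge v>0$. Then $\mathcal I(t_\alpha)$ is valid whenever $k=o(n)$ and $D\to\infty$. It is exact if also $kD/n\to\infty$.*

## 7 Numerical Values and Discussion

Table 2 evaluates Proposition 1.

| Nominal level | Student value $t_\alpha$ | Worst-case coverage | Corrected value $t_\alpha^\star$ |
|---|---|---|---|
| 90% | 6.314 | 87.90% | 7.654 |
| 95% | 12.706 | 93.96% | 15.354 |
| 99% | 63.657 | 98.79% | 76.844 |

*Table 2: One bootstrap resample. Values are rounded.*

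Using more resamples can make the worst case worse. For every $B$ and $t>1$,

$$\beta_B(t)\ge R_B(t;0,1)=\Phi\Big(\frac t{t-1}\Big)-\Phi\Big(\frac t{t+1}\Big),$$

where $\Phi$ is the standard normal distribution function. With $B=5$, the worst-case coverage of the nominal 95% interval is therefore below 82%.

The kernels in Theorem 3 are built to react to duplicates. They show the limit of what boundedness and stability imply, and do not suggest that common learners undercover this much. Our sharpness claims concern $k$ and the coverage constant, and we do not claim that every condition on $D$ is necessary. We also do not treat bagging with replacement, or the gap between $W_k$ and other population quantities.

## References

[1] M. Austern and V. Syrgkanis. Asymptotics of the empirical bootstrap method beyond asymptotic normality. arXiv:2011.11248.

[2] E. Barthel and C. Jentsch. Generalized U-statistics with sample-size-dependent kernels: limit theorems and bootstrap consistency. arXiv:2612.39910.

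[3] P. J. Bickel and D. A. Freedman. Some asymptotic theory for the bootstrap. *Ann. Statist.* 9, 1981.

[4] N. M. Blachman and R. E. Machol. Confidence intervals based on one or more observations. *IEEE Trans. Inform. Theory* 33, 1987.

[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[6] L. Breiman. Bagging predictors. *Machine Learning* 24, 1996.

[7] E. Demirkaya, Y. Fan, L. Gao, J. Lv, P. Vossler and J. Wang. Optimal nonparametric inference with two-scale distributional nearest neighbors. *J. Amer. Statist. Assoc.* 119, 2024.

[8] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9, 1981.

[9] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.

[10] N. L. Johnson, S. Kotz and N. Balakrishnan. *Continuous Univariate Distributions*, Vol. 2, 2nd ed. Wiley, 1995.

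[11] J. R. Juergens. Jackknife variance estimation for Hájek-dominated generalized U-statistics. arXiv:2509.12356.

[12] H. Lam. A cheap bootstrap method for fast inference. arXiv:2202.00090.

[13] H. Lam and H. Qian. Bounding optimality gap in stochastic optimization via bagging: statistical efficiency and stability. arXiv:1810.02905.

[14] P. J. McCarthy. Pseudo-replication: half samples. *Rev. Int. Statist. Inst.* 37, 1969.

[15] L. Mentch and G. Hooker. Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. *J. Mach. Learn. Res.* 17, 2016.

[16] J. S. Ohlendorff, A. Munch, K. K. Sørensen and T. A. Gerds. Cheap subsampling bootstrap confidence intervals for fast and robust inference. arXiv:2501.10289.

[17] W. Peng, T. Coleman and L. Mentch. Rates of convergence for random forests via generalized U-statistics. *Electron. J. Statist.* 16, 2022.

[18] A. RoyChowdhury and H. Lam. Enhancing statistical-computational balance in uncertainty quantification of bagging: a cheap bootstrap approach. arXiv:2610.16243.

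[19] O. Schramm and J. E. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.* 171, 2010.

[20] S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* 113, 2018.

## 8 Appendix

### 8.1 Notation and Standard Facts

Let $m_i$ be the multiplicity of $i$ in $J$, so that $\mathbb Em_i=p$. Let $Q$ be the number of pairs $l<l'\le k$ with $J_l=J_{l'}$, and let $T=k-\#\{J_1,\dots,J_k\}$. The indicators summed in $Q$ are pairwise independent, so

$$T\le Q,\qquad\sum_im_i^2=k+2Q,\qquad\mathbb EQ=\lambda\le k/2,\qquad\operatorname{Var}Q\le\lambda.\tag{3}$$

We use four standard facts.

1. *Hoeffding decomposition* [8, 9]. A square-integrable function of independent $\xi_1,\dots,\xi_n$ is uniquely an orthogonal sum $\sum_{A\subset[n]}F_A$. Here $F_A$ depends only on the variables in $A$ and integrates to zero in each of them.
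2. *Efron–Stein inequality* [5, Theorem 3.1]. For a function of independent variables, $\operatorname{Var}F\le\frac12\sum_j\mathbb E(F-F^{(j)})^2$, where $F^{(j)}$ uses an independent copy of variable $j$.
3. *Lyapunov's theorem.* Sums of independent centered vectors converge to a Gaussian law, possibly singular, if their covariance matrices converge and the sum of the fourth moments tends to zero. If these hypotheses hold conditionally in probability, the conditional characteristic functions converge in probability.
4. *Noncentral chi-square monotonicity* [10, Chapter 29]. For a standard Gaussian vector $Z$, the law of $\|aZ+v\|$ depends on $v$ only through $\|v\|$. It is stochastically increasing in $\|v\|$, strictly so if $a\ne0$.

### 8.2 Auxiliary Results

#### 8.2.1 Linearization

The first lemma is an elementary nonadaptive form of the revealment inequality of Schramm and Steif [19].

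**Lemma 1.** *Let $\Theta$ be independent of the data $\xi$. Suppose $F=F(\xi,\Theta)\in L^2$ depends only on the observations indexed by a set $\mathcal S(\Theta)$. Let $F_A$ be its Hoeffding components with $\Theta$ held fixed. Then*

$$\|\mathbb E[F_A\mid\xi]\|^2\le\mathbb P(A\subset\mathcal S)\|F_A\|^2,\qquad\sum_i\operatorname{Var}\mathbb E[F\mid\xi_i]\le\max_i\mathbb P(i\in\mathcal S)\operatorname{Var}F.$$

*Proof.* The component $F_A$ vanishes unless $A\subset\mathcal S$, so Cauchy–Schwarz gives the first bound. The variables $\mathbb E[F_A\mid\xi]$ are the Hoeffding components of $\mathbb E[F\mid\xi]$. Sum over singletons and use $\sum_{A\ne\emptyset}\|F_A\|^2\le\operatorname{Var}F$. ∎

Applying the lemma to $H$ and $\tilde H$ gives

$$k\zeta\le\sigma^2,\qquad k\tilde\zeta\le\tilde\sigma^2.\tag{4}$$

A set with at least two elements lies in $I$ with probability at most $p^2$. We thus recover the known bound (see [20])

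$$\Big\|\mathbb E[H\mid\xi]-W_k-p\sum_ig(\xi_i)\Big\|^2\le p^2\sigma^2.\tag{5}$$

The next lemma is the bootstrap counterpart of (5). Let $J_1,\dots,J_n$ be the indices of a bootstrap resample, with counts $N_1,\dots,N_n$. Let $\bar U^*$ be the average of the kernel over all $\binom nk$ bags of this resample and over the seed.

**Lemma 2.** *Whenever $\tilde\sigma<\infty$,*

$$\Big\|\bar U^*-W_k-\mu-p\sum_iN_i\tilde g(\xi_i)\Big\|^2\le41p^2\tilde\sigma^2.$$

*Proof.* Averaging out the seed preserves $\mathbb E\tilde H$ and $\tilde g$ and does not increase $\tilde\sigma$. So assume there is no seed.

For a symmetric $f:[n]^k\to\mathbb R$, let $\mathcal Uf$ be its U-statistic in $J_1,\dots,J_n$. Put $f_1(i)=\mathbb E[f(J)\mid J_1=i]-\mathbb Ef$. Orthogonality and (5), with the indices as data, give

$$\mathbb E(\mathcal Uf)^2\le(\mathbb Ef)^2+p^2\sum_if_1(i)^2+p^2\mathbb Ef^2.\tag{6}$$

*Step 1.* Fix $j\in[n]$. Suppose that $f$ vanishes when $m_j=0$, and that $(\mathbb Ef)^2\le p^2\mathbb Ef^2$. We claim that

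$$\mathbb E(\mathcal Uf)^2\le7p^2\mathbb Ef^2.\tag{7}$$

Let $u(i)=f_1(i)\mathbf 1\{i\ne j\}$ and $\Sigma=\sum_{l\le k}(u(J_l)-\mathbb Eu)$. Then $\mathbb E[f\Sigma]=k\mathbb Eu^2$. Since $u(j)=0$,

$$\mathbb E[m_j\Sigma^2]=p\,\mathbb E[\Sigma^2\mid J_1=j]=p\{(\mathbb Eu)^2+(k-1)\operatorname{Var}u\}\le pk\,\mathbb Eu^2.$$

As $m_j\ge1$ on the support of $f$, Cauchy–Schwarz gives $(k\mathbb Eu^2)^2\le\mathbb Ef^2\cdot pk\,\mathbb Eu^2$. Hence $\sum_{i\ne j}f_1(i)^2=n\mathbb Eu^2\le\mathbb Ef^2$.

For the remaining index,

$$pf_1(j)=\mathbb E[f(m_j-p)]=(1-p)\mathbb Ef+\mathbb E[f(m_j-1)].$$

On the support of $f$ we have $(m_j-1)^2\le m_j(m_j-1)$, and $\mathbb E[m_j(m_j-1)]\le p^2$. Both terms on the right are therefore at most $p\|f\|$ in absolute value. So $f_1(j)^2\le4\mathbb Ef^2$, and (6) gives (7).

*Step 2.* Put $F(\xi,J)=\tilde H-\mathbb E\tilde H-\sum_im_i\tilde g(\xi_i)$. The quantity to be bounded is $\|\mathcal UF\|^2$. By (3) and (4),

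$$\Big\|\sum_im_i\tilde g(\xi_i)\Big\|^2=(k+2\lambda)\tilde\zeta\le2\tilde\sigma^2,$$

so $\|F\|\le(1+\sqrt2)\tilde\sigma$. Decompose $F=\sum_AF_A$ in the data, with $J$ fixed. For fixed data, $f=F_A(\xi,\cdot)$ is symmetric and vanishes unless every element of $A$ occurs in $J$. It satisfies (7) in each of the following cases.

- If $|A|\ge2$, its support has probability at most $p^2$. So $(\mathbb Ef)^2\le p^2\mathbb Ef^2$ and Step 1 applies.
- If $A=\{j\}$, then $\mathbb Ef=p\tilde g(\xi_j)-\mathbb E[m_j]\tilde g(\xi_j)=0$ by the definition of $\tilde g$. Step 1 applies again.
- If $A=\emptyset$, then $\mathbb Ef=0$ and $f$ is invariant under relabeling of $[n]$. So $f_1$ is constant, hence zero, and (6) applies.

Given $J_1,\dots,J_n$, the variables $\mathcal UF_A$ are orthogonal. Thus

$$\|\mathcal UF\|^2=\sum_A\|\mathcal UF_A\|^2\le7p^2\|F\|^2\le41p^2\tilde\sigma^2.\qquad∎$$

#### 8.2.2 Moment Bounds

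**Lemma 3.** *Under Assumptions 1 and 2, $\sigma,\tilde\sigma\le CM$. If also $Mh=o(s)$, then Assumption 3 holds.*

*Proof.* Replacing $J_l$ changes $\tilde H$ by at most $\delta$. Replacing $\xi_i$ by an independent copy changes it by at most $m_i\delta$, almost surely. Indeed, since $k<n$, an observation outside the bag can serve as the copy. It follows that $|\tilde g|\le p^{-1}\delta\,\mathbb Em_1=\delta\le CM$. Likewise $|g|\le\delta$.

We next show that

$$\sigma,\tilde\sigma\le CM,\qquad\kappa\le CM^2\sigma^2,\qquad\tilde\kappa\le CM^2\tilde\sigma^2+CM^4/n.\tag{8}$$

For $\gamma\le1/2$ we have $M=1$, and (8) follows from boundedness.

Let $\gamma>1/2$, so that $k\delta^2=K_1^2M^2$. View $F=\tilde H-\mathbb E\tilde H$ as a function of the independent variables $\xi_1,\dots,\xi_n,J_1,\dots,J_k$. Let $c_j$ be the above bound on the effect of replacing variable $j$. It does not depend on that variable, and $\sum_jc_j^2=2\delta^2(k+Q)$. Efron–Stein gives $\tilde\sigma^2\le2k\delta^2$.

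Also $(F^2-(F^{(j)})^2)^2\le2c_j^2(F^2+(F^{(j)})^2)$. So Efron–Stein and (3) give

$$\operatorname{Var}(F^2)\le4\delta^2\mathbb E[(k+Q)F^2]\le8k\delta^2\tilde\sigma^2+4\delta^2\sqrt{\lambda\operatorname{Var}(F^2)}.$$

Hence $\operatorname{Var}(F^2)\le16k\delta^2\tilde\sigma^2+16\delta^4\lambda$, where $\delta^4\lambda\le CM^4/n$. Since $\tilde\kappa=\tilde\sigma^4+\operatorname{Var}(F^2)$, this proves (8) for $\tilde H$. For $H_k(\xi_1,\dots,\xi_k)$ the same argument applies with $\sum_jc_j^2=k\delta^2$ and no term in $Q$.

Now let $Mh=o(s)$. By (4), $s^2\le h\sigma^2\le CM^2h$, so $h\to0$. The three expressions in Assumption 3 satisfy

$$p^2(\sigma^2+\tilde\sigma^2)\le CM^2h^2,\qquad np^4\mathbb E[g^4+\tilde g^4]\le CM^2h^2r^2,$$

$$hD^{-2}(\kappa+\tilde\kappa)\le CM^2h^2r^2+CM^4h^4.$$

Each is of the required order. ∎

#### 8.2.3 The Effect of Duplicates

Couple $I$ with $J$ as follows. Keep the first occurrence of each index in $J$. Refill the other $T$ positions by sampling without replacement from the indices absent from $J$. By invariance under relabeling of $[n]$, the resulting tuple $I$ is uniform and independent of the set of refilled positions. Use the same seed for both bags, and put $\Delta=\tilde H-H$.

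**Lemma 4.** *If $H$ and $\tilde H$ are square-integrable, then*

$$k\|\tilde g-g\|^2\le\mathbb P(T>0)\,\mathbb E\Delta^2,\qquad(\tilde s-s)^2\le h\,\mathbb E\Delta^2,\qquad\tilde\sigma^2\ge(1-\lambda)\sigma^2.\tag{9}$$

*If Assumption 2 also holds, then*

$$|\mu|\le\delta\lambda,\qquad(\tilde\sigma-\sigma)^2\le\mathbb E\Delta^2\le\delta^2(\lambda+\lambda^2),\qquad k\|\tilde g-g\|^2\le2\delta^2\lambda^2.\tag{10}$$

*Proof.* Apply Lemma 1 to $\Delta$. Take $\mathcal S$ to be the set of entries of $I$ when $T>0$, and empty otherwise. Then $\mathbb P(i\in\mathcal S)=p\,\mathbb P(T>0)$ and $\mathbb E[\Delta\mid\xi_i]-\mathbb E\Delta=p(\tilde g-g)(\xi_i)$. This gives the first bound in (9).

By the triangle inequality, $|\tilde\sigma-\sigma|\le\|\Delta\|$ and

$$(\tilde s-s)^2\le pk\|\tilde g-g\|^2+(\tilde\sigma-\sigma)^2/D.$$

This gives the second bound. For the third, $H$ is independent of $T$ and equals $\tilde H$ on $\{T=0\}$. Therefore $\tilde\sigma^2\ge\mathbb P(T=0)\,\mathbb E(H-\mathbb E\tilde H)^2\ge(1-\lambda)\sigma^2$.

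Under Assumption 2, $|\Delta|\le\delta T$. Now (10) follows from (3) and (9), using $\mathbb P(T>0)\le\min(1,\lambda)$ and $\min(1,\lambda)(\lambda+\lambda^2)\le2\lambda^2$. ∎

### 8.3 Proofs of Section 5

#### 8.3.1 Proofs of Section 5.3

*Proof of Theorem 4.* It suffices to work along subsequences on which the covariance matrix of $(G,\tilde G)/r$ and the ratios $\sigma^2/(Dr^2)$, $\tilde\sigma^2/(Dr^2)$ and $\mu/r$ converge. The last limit may be infinite. Let $\mathcal G$ be generated by the data and the indices of the $B$ resamples, and let $N_i^b$ be the counts in resample $b$.

*Step 1: the conditional means.* By (5), Lemma 2 and Assumption 3,

$$\mathbb E[U\mid\mathcal G]=W_k+L_0+o_p(r),\qquad\mathbb E[U^{*b}\mid\mathcal G]=W_k+\mu+L_b+o_p(r),$$

where $L_0=p\sum_ig(\xi_i)$ and $L_b=p\sum_iN_i^b\tilde g(\xi_i)$. The counts satisfy

$$\frac1n\sum_iN_i^b=1,\qquad\frac1n\sum_iN_i^bN_i^{b'}\xrightarrow{p}1+\mathbf 1\{b=b'\},\qquad\frac1n\sum_i(N_i^b)^4=O_p(1).$$

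The middle statement follows by counting coincidences of indices as in (3), which gives variance $O(1/n)$. The last follows from bounded binomial moments.

Given the counts, $(L_0,\dots,L_B)/r$ is a sum of independent centered vectors. Their fourth moments sum to $O_p(np^4\mathbb E[g^4+\tilde g^4]/r^4)=o_p(1)$. By Lyapunov's theorem, this vector has the same limit law as

$$r^{-1}\Big(G,\ \big(\tilde G+(k^2\tilde\zeta/n)^{1/2}Z_b\big)_{1\le b\le B}\Big).$$

*Step 2: the Monte Carlo errors.* Given $\mathcal G$, the $B+1$ ensembles are independent averages of $D$ i.i.d. terms. Let $F$ be one such term minus its unconditional mean. Apply (4), (5) and Lemma 2 to the kernels that define $F$ and $F^2$. Since $\mathbb E(N_i^b)^2\le2$, they give

$$\operatorname{Var}\mathbb E[F\mid\mathcal G]\le Cp\,\mathbb EF^2,\qquad\operatorname{Var}\mathbb E[F^2\mid\mathcal G]\le Cp\,\mathbb EF^4.$$

We have $\mathbb EF^2\le Dr^2$, $p\to0$ and $p\,\mathbb EF^4=o(D^2r^4)$. Hence

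$$\frac{\operatorname{Var}(F\mid\mathcal G)-\mathbb EF^2}{Dr^2}\xrightarrow{p}0.$$

The conditional Lyapunov sum has expectation at most $16\,\mathbb EF^4/(D^3r^4)\to0$. So the conditional joint characteristic function of the Monte Carlo errors, divided by $r$, converges in probability to that of independent centered normals. Their variances are the limit of $\sigma^2/(Dr^2)$ for $U$ and the limit of $\tilde\sigma^2/(Dr^2)$ for each $U^{*b}$.

This limit is deterministic, so these errors are asymptotically independent of the $\mathcal G$-measurable vector in Step 1. Therefore $(U-W_k,(U^{*b}-W_k-\mu)_b)/r$ and $(X_0,(X_b-\mu)_b)/r$ have the same limit law.

*Step 3: coverage.* If $|\mu|/r\to\infty$, both probabilities in the theorem tend to one. Otherwise it remains to check that the boundary of the coverage event is null in the limit. If $\lim\tilde s/r>0$, this follows by conditioning on the limits of $X_0/r$ and $\tilde G/r$. If $\tilde s/r\to0$, then $t\ne1$. The boundary is then $Z^2=t^2(y-Z)^2$ for a standard normal $Z$ and a constant $y$, and this equation has at most two solutions. ∎

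*Proof of Corollary 1.* By Theorem 4 we may work in model (1). If $s=0$, then $X_0=0$ and the coverage is one. Otherwise rescale so that $s=1$.

(a) Write $\tilde G=aX_0+G'$ with $G'$ independent of $X_0$. Then $a^2\le\operatorname{Var}\tilde G\le\tilde s^2$. We may therefore write $\tilde sZ_b=aZ_b'+(\tilde s^2-a^2)^{1/2}Z_b''$ with new independent standard normals. This gives

$$X_b-X_0=y_b+aZ'_b-(1-a)X_0,\qquad y_b=\mu+G'+(\tilde s^2-a^2)^{1/2}Z_b''.$$

The vector $(y_b)$ is independent of $(X_0,Z')$. Replacing every $y_b$ by the average $\bar y$ does not increase the norm of $(y_b-(1-a)X_0)_b$. Apply fact 4 given $X_0$ and $(y_b)$. The non-coverage probability is then at most $\mathbb ER_B(t;a,\bar y)\le\beta_B(t)$.

(b) Condition on $(X_0,\tilde G)$ and remove the common shift $\mu+\tilde G-X_0$ by fact 4. The coverage is at least $\mathbb P(X_0^2\le t_\alpha^2\tilde s^2B^{-1}\sum_{b\ge1}Z_b^2)$. This is the probability that a Student variable lies in $[-t_\alpha\tilde s,t_\alpha\tilde s]$.

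(c) The common shift has second moment $\mu^2+k^2\|\tilde g-g\|^2/n+\sigma^2/D\to0$, and $\tilde s\to1$. So $(X_0,(X_b-X_0)_b)$ converges to a standard Gaussian vector. ∎

*Proof of Proposition 2.* Let $\epsilon_i^b\in\{1,-1,0\}$ record which half of split $b$, if either, contains $i$. Let $\mathcal G$ be generated by the data and the splits. By (5) in each half, the conditional mean of $(U_b^+-U_b^-)/2$ is

$$\frac k{2\lfloor n/2\rfloor}\sum_i\epsilon_i^bg(\xi_i)+o_p(s).$$

We have $\sum_i\epsilon_i^b=0$ and $n^{-1}\sum_i(\epsilon_i^b)^2\to1$. For $b\ne b'$, the second moment of $n^{-1}\sum_i\epsilon_i^b\epsilon_i^{b'}$ is $O(1/n)$, because $|\mathbb E\epsilon_i^b\epsilon_j^b|\le1/(n-1)$ for $i\ne j$.

The proof of Lemma 3 gives $h\to0$ and $np^4\mathbb Eg^4+hD^{-2}\kappa=o(s^4)$. Steps 1 and 2 of the proof of Theorem 4 therefore apply to the $2B+1$ ensembles, with $s$ in place of $r$. The Monte Carlo part of each half-difference contributes variance $\sigma^2/(2\lfloor D/2\rfloor)\sim\sigma^2/D$. Hence $(U-W_k,((U_b^+-U_b^-)/2)_b)/s$ converges to a standard Gaussian vector. ∎

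#### 8.3.2 Proofs of Section 5.1

*Proof of Theorem 1.* Put $\varepsilon_n=Mh+\delta\lambda\sqrt h$. We first show that

$$\varepsilon_n=o(s)\quad\Longrightarrow\quad\mathcal I(t_\alpha)\text{ is valid}.\tag{11}$$

Assumption 3 holds by Lemma 3. Fix $\tau\in(0,1)$. If $\lambda\le\tau$, then $\sigma-\tilde\sigma\le\tau\sigma$ by (9). If $\lambda>\tau$, then $\sigma-\tilde\sigma\le\sqrt{2/\tau}\,\delta\lambda$ by (10). In both cases, the last bound in (10) gives

$$s-\tilde s\le\frac{k\|\tilde g-g\|}{\sqrt n}+\frac{(\sigma-\tilde\sigma)_+}{\sqrt D}\le\tau s+2\sqrt{2/\tau}\,\delta\lambda\sqrt h=(\tau+o(1))s.$$

Since $\tau$ is arbitrary, Corollary 1(b) proves (11).

Let $\theta=k^{5/2-\gamma}/n$, which tends to zero by hypothesis. A minimum is at most a geometric mean, so $M^2\le k^{1/2-\gamma}$. Thus

$$k^2M^2/n\le\theta,\qquad\delta\lambda\sqrt k\le C\theta.\tag{12}$$

(i) Here $h\le Cp$, so (12) gives $\varepsilon_n\le C\sqrt{\theta/n}=o(\eta_n)$. Every subsequence has a further subsequence on which either $s/\varepsilon_n\to\infty$ or $s=O(\varepsilon_n)$. In the first case, (11) applies. For the second, condition on the data and use (5) and Lemma 3 to get

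$$\mathbb E(U-W_k)^2\le s^2+p^2\sigma^2\le s^2+CM^2h^2.\tag{13}$$

This is $o(\eta_n^2)$, so the coverage tends to one.

(ii) By (4) and non-degeneracy, $s^2\ge k\zeta h\ge ch/k$. By (12),

$$\varepsilon_n^2/s^2\le C(\theta+kM^2/D+\theta^2)\to0,$$

and (11) applies.

(iii) Since $\sigma^2\ge k\zeta\ge c/k$, we have $kD/n\to\infty$. So $h\le Cp$ and $s^2\ge c/n$. As in (i), $Mh=o(n^{-1/2})$, and Assumption 3 holds. Put $\theta'=\delta k^2/\sqrt n$, which tends to zero by hypothesis. Lemma 4 and (12) give

$$n\mu^2\le\theta'^2,\qquad k^2\|\tilde g-g\|^2\le C\theta^2,\qquad n(\tilde s-s)^2\le Ck\delta^2(\lambda+\lambda^2)\le C(\theta'^2+\theta^2).$$

Also $n\sigma^2/D\to0$. Corollary 1(c) applies. ∎

#### 8.3.3 Proofs of Section 5.2

*Proof of Theorem 2.* Part (i) follows from Lemma 3 and Corollary 1(a). For (ii), pass to a subsequence on which either $Mh=o(s)$ or $s=O(Mh)$. In the first case, use (i). In the second, (13) gives $U-W_k=o_p(\eta_n)$. ∎

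*Proof of Proposition 1.* Let $u=1/t\le1/4$ and $a\ne0$. Put $d=y/a$ and $V=(Z_1+d)/Z_0$. Then

$$R_1(t;a,y)=\mathbb P(V\in\mathcal W_a),\qquad\mathcal W_a=\{q:|a(1+q)-1|<u\}.$$

Let $\phi$ be the standard normal density and $\ell(x)=\mathbb E|Z_0+x|$. Completing the square shows that $V$ has density

$$f_d(q)=\int|z|\phi(z)\phi(qz-d)\,dz=\frac{\phi(x)\ell(qx)}{1+q^2},\qquad x=\frac d{\sqrt{1+q^2}}.$$

*Step 1: bounds on the density.* We have

$$\ell(x)\le\sqrt{2/\pi}\,e^{x^2/2},\qquad\ell(x)^2\le2/\pi+x^2.\tag{14}$$

The first bound follows from $\ell(0)=\sqrt{2/\pi}$, $\ell'(0)=0$ and $\ell''=2\phi\le\sqrt{2/\pi}$. For the second, let $x\ge0$ and $N=Z_0+x$. Then

$$x-\ell(x)\ell'(x)=\operatorname{Cov}(|N|,\operatorname{sign}N)=\operatorname{Cov}\big(|N|,\tanh(x|N|)\big)\ge0,$$

because two increasing functions of $|N|$ are positively correlated. Integrating gives the bound, as $\ell$ is even.

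For $|q|\le1$, the first bound in (14) gives $f_d(q)\le f_0(q)=1/(\pi(1+q^2))$. For $|q|\ge1$, the second gives

$$\pi\phi(x)\ell(qx)\le\sup_{w\ge0}\{e^{-w}(1+\pi q^2w/2)\}^{1/2}=|q|\sqrt{\pi/(2e)}\;e^{1/(\pi q^2)}.$$

With $z=1/|q|\le1$, it follows that

$$\pi|1+q|f_d(q)\le\sqrt{\frac\pi{2e}}\,\frac{1+z}{1+z^2}\,e^{z^2/\pi}\le1.4\sqrt{\frac\pi{2e}}<1.07.$$

To check the middle inequality, note that $e^{z^2/\pi}\le1+3z^2/8$ by convexity, since $e^{1/\pi}<11/8$. Then $(1+z)(1+3z^2/8)\le1+z+3z^2/4\le1.4(1+z^2)$, because $0.65z^2-z+0.4$ has negative discriminant.

Writing $F(q)=(1+q)/(1+q^2)$, we have shown that

$$\pi|1+q|f_d(q)\le\max\{F(q),1.07\}\quad\text{for all }q\text{ and }d.\tag{15}$$

*Step 2: reduction to $y=0$.* Let $\nu(dq)=dq/|1+q|$. Every $\mathcal W_a$ is an interval of $\nu$-measure $\log\frac{1+u}{1-u}\le\log\frac53$. The set $\mathcal K=\{F\ge1.07\}$ is a subinterval of $(0,1)$ containing $[1/10,5/6]$, so $\nu(\mathcal K)\ge\log\frac53$.

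We can therefore extend $\mathcal W_a\cap\mathcal K$ to an interval inside $\mathcal K$ of measure $\nu(\mathcal W_a)$. Up to endpoints, this interval is $\mathcal W_{a'}$ for some $a'>0$. By (15),

$$R_1(t;a,y)\le\frac1\pi\int_{\mathcal W_a}\max\{F,1.07\}\,d\nu\le\frac1\pi\int_{\mathcal W_{a'}}F\,d\nu=R_1(t;a',0).$$

*Step 3: optimization.* For $a>0$, we have $\pi R_1(t;a,0)=\arctan q_+-\arctan q_-$ with $q_\pm=(1-a\pm u)/a$. Hence

$$\cot\big(\pi R_1(t;a,0)\big)=\frac{1+q_+q_-}{q_+-q_-}=\frac{2a+(1-u^2)/a-2}{2u}\ge\sqrt{2t^2-2}-t,$$

with equality at $a^2=(1-u^2)/2$. This proves the formula for $\beta_1$.

Solving $\sqrt{2t^2-2}-t=\cot\pi\alpha$ gives $t=t_\alpha^\star$, which exceeds $4$ when $\alpha\le0.15$. It is the smallest admissible value because $\beta_1$ is nonincreasing, and strictly decreasing on $[4,\infty)$. ∎

*Proof of Theorem 3.* Choose a subsequence on which $k^{5/2-\gamma}\ge cn$ in case (i), or $k^{2-\gamma}\ge c\sqrt n$ in case (ii). Then $k\to\infty$. Thin the subsequence so that $k\ge2$ is strictly increasing. Along it, $n$ is a function of $k$, so we may use $n$ in defining $H_k$.

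*Step 1: construction.* For $x\in[-1,1]^k$, let $\{x\}$ be its set of distinct entries and let $T(x)=k-\#\{x\}$. The data are almost surely distinct, so $T(\xi_J)=T$. Define

$$\Lambda(x)=k^{-1/2}\sin\Big(k^{-1/2}\sum_{z\in\{x\}}\operatorname{sign}z\Big).$$

Then $|\Lambda|\le k^{-1/2}$. Changing one entry changes $\Lambda$ by at most $2/k$ and $T(x)$ by at most one.

Let $\bar\lambda=\max(1,\lambda)$ and $\psi(j)=\min(j,\bar\lambda)/\mathbb E\min(T,\bar\lambda)$. Thus $\psi(0)=0$ and $\mathbb E\psi(T)=1$. Set

$$H_k(x)=\Lambda(x)+\psi(T(x))\big\{(a-1)\Lambda(x)+y(en)^{-1/2}\big\}.\tag{16}$$

For orders $k$ outside the subsequence, take $H_k=\Lambda$.

*Step 2: Assumptions 1 and 2.* Bonferroni's inequality gives

$$\mathbb ET=k-n+n(1-1/n)^k\ge\binom k2\frac1n-\binom k3\frac1{n^2}\ge\frac{2\lambda}3.$$

By Cauchy–Schwarz and (3),

$$(\mathbb ET)^2\le\mathbb E\min(T,\bar\lambda)\cdot\mathbb E[T\max(T,\bar\lambda)/\bar\lambda]\le3\lambda\,\mathbb E\min(T,\bar\lambda).$$

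So $\mathbb E\min(T,\bar\lambda)\ge\lambda/7$. Hence $\psi$ is $(7/\lambda)$-Lipschitz and bounded by $7(1+1/\lambda)$.

Let $\rho=|a-1|k^{-1/2}+|y|n^{-1/2}$. The expression in braces in (16) is bounded by $\rho$, and one replacement changes it by at most $2\rho$. In both cases (i) and (ii),

$$\rho\le Ck^{-1/2},\qquad\rho/\lambda\le Ck^{-\gamma}.$$

Therefore $|H_k|\le C(k^{-1/2}+k^{-\gamma})\le CM$. More precisely, one replacement changes the braces by at most $2\rho k^{-1/2}$. So it changes $H_k$ by at most

$$\frac2k+\frac{7\rho}\lambda+14\Big(1+\frac1\lambda\Big)\frac\rho{\sqrt k}\le Ck^{-\gamma}.$$

*Step 3: the two influence functions.* On a bag without duplicates, $H_k=\Lambda$. The signs of the data are independent and symmetric, so $W_k=0$ and

$$g(z)=\operatorname{sign}(z)\,k^{-1/2}\sin(k^{-1/2})\cos^{k-1}(k^{-1/2}).$$

In particular $k^2\zeta\to1/e$, so the kernel is non-degenerate. Since $\mathbb E[\Lambda(\xi_J)\mid J]=0$, we have $\mu=y(en)^{-1/2}$. Moreover,

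$$\mathbb E[\Lambda(\xi_J)\mid J,\xi_1]=\mathbf 1\{m_1\ge1\}\cos^{-T}(k^{-1/2})\,g(\xi_1),\qquad\mathbb P(m_1\ge1\mid T)=\frac{k-T}n.$$

With $w=1+(a-1)\psi$, it follows that $\tilde g=a_ng$, where

$$a_n=\mathbb E\big[w(T)(1-T/k)\cos^{-T}(k^{-1/2})\big].$$

Now $\mathbb Ew(T)=a$. Also $|(1-T/k)\cos^{-T}(k^{-1/2})-1|\le CT/k$, because $T\le k$ and $-\log\cos(k^{-1/2})\le1/k$. Thus

$$|a_n-a|\le C(1+1/\lambda)\lambda/k\le C(p+1/k)\to0.$$

*Step 4: the limiting coverage.* Since $|H_k|\le CM$, we have $(\sigma^2+\tilde\sigma^2)/D\le CM^2/D=o(1/n)$. Hence $ens^2\to1$ and $en\tilde s^2\to a^2>0$. Also $h\to0$, because $D\gg nM^2\ge n/k$.

From $\mathbb E\psi(T)^2\le\sup\psi$ we get $\sigma^2+\tilde\sigma^2\le C(1+1/\lambda)/k$. Therefore

$$np^2(\sigma^2+\tilde\sigma^2)\le C(p+1/k)\to0.$$

Finally, $np^4\mathbb E[g^4+\tilde g^4]=O(n^{-3})$ and $hD^{-2}(\kappa+\tilde\kappa)\le CM^4/D^2=o(n^{-2})$. So Assumption 3 holds.

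In model (1), $\sqrt{en}\,(X_0,(X_b)_b)$ converges in law to $(Z_0,(y+aZ_0+aZ_b)_b)$. As $a\ne0$, the boundary of the event in (2) is null. Theorem 4 gives the claimed limit.

*Step 5: comparison with $\alpha$.* We have $R_B(t_\alpha;1,0)=\alpha$, and fact 4 gives $R_B(t_\alpha;1,y)<\alpha$ for $y\ne0$.

The vector $(Z_1,\dots,Z_B)/Z_0$ has a smooth, positive, even density. For $a>0$, $R_B(t_\alpha;a,0)$ is its probability of lying in the ball with center $(1/a-1)(1,\dots,1)$ and radius $\sqrt B/(at_\alpha)$. At $a=1$, the derivative of this probability in the center vanishes by symmetry. Its derivative in the radius is positive. So its derivative in $a$ is negative, which proves the last assertion. ∎

When $a=0$, the maximization over $y$ in (2) is the one behind confidence intervals for a normal mean from a single observation [4].

### 8.4 Proofs of Section 6

*Proof of Corollary 2.* Take $\gamma=0$, so that $M=1$. In case (a), $s\ge cD^{-1/2}$, and both $p$ and $1/D$ are $o(D^{-1/2})$. In case (b), $p/s\le(n\zeta)^{-1/2}$ and $1/(Ds)\le(D\sigma^2)^{-1/2}$. So $h=o(s)$ in both cases. Apply Theorem 2(i) and Proposition 1. ∎

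*Proof of Proposition 3.* Let $V$ be the distribution function of $\|X-x_0\|$ evaluated at $\|X-x_0\|$, so that $V$ is uniform. Then $g(X,Y)$ equals $(1-V)^{k-1}Y$ plus a function of $X$. Hence

$$\zeta\ge\mathbb E\operatorname{Var}(g\mid X)\ge\frac v{2k-1}.$$

By (4), $s^2\ge vh/2$. Since $h\to0$, we get $h=o(s)$, and Lemma 3 with $\gamma=0$ gives Assumption 3.

In the coupling of Section 8.2.3, $\Delta=0$ unless the nearest point of $\xi_I$ occupies a refilled position. Its position is uniform and independent of the refilled set. Thus $\mathbb P(\Delta\ne0)\le\mathbb ET/k\le p/2$, which gives $|\mu|\le Cp$ and $\mathbb E\Delta^2\le Cp$. By (9),

$$\mu^2+k^2\|\tilde g-g\|^2/n+(\tilde s-s)^2\le Cph=o(s^2).$$

Corollary 1(b) gives validity. If $kD/n\to\infty$, then also $\sigma^2/D=o(p)=o(s^2)$, and Corollary 1(c) gives exactness. ∎
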